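# When Does Wardrop Equilibrium Survive Traveler Turnover? Tenure and Stability in the Cumulative Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative logit (CumLog) model leads boundedly rational travelers to Wardrop equilibrium (WE) by letting them add up route costs forever. Real travelers leave, and their replacements do not inherit these sums. We ask how much turnover WE can withstand. We assume symmetric monotone link costs, a step-size condition weaker than the original one, and newcomers whose choice probabilities are bounded away from zero. We prove that daily flows approach the WE set whenever the daily number of newcomers tends to zero, however slowly it does so and whoever leaves. If tenures follow a common law and newcomers share a prior that is not already an equilibrium, then WE is reached if and only if the mean tenure is infinite. With finite mean tenure and a constant step size, the model has a unique steady state, but small steps no longer guarantee global stability. We construct networks with separable costs and geometric tenure in which flows cycle forever, although the steady state is linearly stable and the product of the step size and the Lipschitz constant of the costs is arbitrarily small.

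*Keywords:* Wardrop equilibrium, cumulative logit, population turnover, global stability, day-to-day dynamics

## 1 Introduction

Wardrop equilibrium (WE) describes traffic in which every used route is a cheapest one (Wardrop, 1952). Its value as a prediction depends on whether imperfect travelers can find it. Li, Wang and Nie (2024a) showed that they can. In their cumulative logit (CumLog) model, travelers value each route by the total cost it has accrued, and choose by a logit rule. Routes that cost the same at WE can then have different valuations, which explains why they receive different shares of the traffic.

### 1.1 Accumulation in an open population

In this explanation, the equilibrium is stored in the travelers' memories. But commuters retire, move and change jobs. Each departure removes part of the record, and the newcomer starts from a prior.

This matters especially when costs are accumulated. In a steady traffic pattern, travelers who average their experience come to agree, whenever they arrived. Travelers who accumulate it do not, because a cost difference experienced for ten years counts ten times as much as the same difference experienced for one. Seniority thus becomes a state variable of the system.

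The original convergence proof shows that a Kullback–Leibler (KL) distance to WE decreases. Each group of newcomers can push that distance up, and it can raise the Beckmann potential as well. If replacement continues indefinitely, these disturbances need not be summable, even when they tend to zero. It is therefore unclear whether traffic settles down or keeps suffering occasional large disruptions.

### 1.2 Our contribution

We introduce CumLog with turnover and determine when it reaches WE. The positive results assume symmetric monotone link costs, a step-size condition, and newcomers who give every route a probability bounded away from zero.

First, flows approach the WE set whenever the daily number of newcomers tends to zero (Theorem 5.2). No rate is required, and an adversary may decide who leaves. The condition is also necessary if each origin–destination (OD) pair has a route that no WE uses. A small but persistent inflow of newcomers leaves a small equilibrium gap on *every* sufficiently late day.

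Second, suppose that tenures follow a common law and that newcomers share a prior which is not an equilibrium. Then WE is reached exactly when the mean tenure is infinite (Theorem 5.3). Every traveler may eventually leave, provided that long stays are common enough.

Third, with finite mean tenure and a constant step size, there is a unique steady state. For geometric tenure and small steps, it is linearly stable in every network satisfying our cost assumption (Proposition 6.1). Nevertheless it need not be globally stable, even with separable costs and arbitrarily small steps (Theorem 6.2). We also show by example that slow turnover selects a different WE route flow from the maximum-entropy one.

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 set up the game and the model. Section 5 treats global stability, Section 6 treats finite mean tenure, and Section 7 concludes. The remaining proofs are in Appendix A.

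**Notation.** We write $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|_p$ for the $\ell_p$ norm. For a route flow $f$ and a set $S$ of routes, $f(S)=\sum_{k\in S}f_k$. Distances between cost vectors are measured in $\ell_\infty$.

## 2 Related Studies

### 2.1 Learning in a closed population

Day-to-day models based on averaged costs go back to Horowitz (1984). Li, Wang and Nie (2024a) replaced the average by a sum and proved convergence to WE. Li et al. (2024b) showed that, from a zero prior, the limit is the maximum-entropy route flow.

Mathematically, CumLog is the Hedge algorithm. Blum, Even-Dar and Ligett (2006) proved that no-regret routing is near equilibrium on most days. Krichene, Drighès and Bayen (2015) and Chen and Lu (2016) obtained convergence of the daily flows for Hedge and related rules. Large steps can produce cycles and chaos (Palaiopanos, Panageas and Piliouras, 2017; Chotibut et al., 2020). All of these papers keep the population fixed.

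### 2.2 Learning with turnover

Fudenberg and Levine (1993) studied steady states of overlapping generations of Bayesian learners. Lykouris, Syrgkanis and Tardos (2016) bounded time-averaged social cost when no-regret players are replaced. Their bounds concern efficiency rather than convergence.

The closest dynamical model is that of Juul et al. (2013), who added turnover to the replicator equation and observed that it displaces the equilibrium. Their agents imitate the population, so the aggregate obeys a closed differential equation. CumLog travelers act on their own records, and one must follow every cohort.

### 2.3 Summary

We know of no earlier criterion for day-by-day convergence to WE under turnover, and of no example of turnover causing small-step cycles in a routing game.

Several of our tools are borrowed. That moving flow to cheaper routes lowers the potential is classical (Sandholm, 2001), and our one-day estimate is the usual one for mirror descent. The main step is an induction on cost rankings which makes that principle robust to non-summable errors. Olver, Sering and Vargas Koch (2024) use an induction of a similar spirit for flows over time. For the counterexample, we choose a cycle first and then fit a convex potential to it, as Goujaud, Taylor and Dieuleveut (2023) do for the heavy-ball method. We also use Fourier series to decompose a function into ridge functions, as in Barron (1993).

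## 3 Problem Setting

A network has a finite set $\mathbb W$ of OD pairs. Pair $w$ has demand $d_w>0$ and a finite set $\mathbb K_w$ of available routes. Put $\mathbb K=\bigcup_w\mathbb K_w$ and $d=\sum_w d_w$. The feasible route flows form the polytope
$$\mathbb F=\{f\ge0: f(\mathbb K_w)=d_w\text{ for all }w\}.$$
With link–route incidence matrix $\Lambda$ and link cost function $u$, the route costs are $c(f)=\Lambda^{\mathsf T}u(\Lambda f)$. Let $G=\max_{f\in\mathbb F}\|c(f)\|_\infty$. The *equilibrium gap* is
$$\operatorname{gap}(f)=\sum_w\sum_{k\in\mathbb K_w}f_k\Big(c_k(f)-\min_{l\in\mathbb K_w}c_l(f)\Big),$$
and the WE set $\mathbb F^*$ is the set of its zeros.

**Assumption 3.1.** The function $u$ is continuously differentiable, and $\nabla u$ is symmetric and positive semidefinite at every feasible link flow.

This covers smooth, separable, nondecreasing costs. Put $\|v\|^2=\sum_w\|v_w\|_2^2/d_w$, and fix $L>0$ such that
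$$\langle v,\nabla c(f)v\rangle\le L\|v\|^2\qquad\text{for all }f\in\mathbb F,\ v\in\mathbb R^{\mathbb K}.$$
Let $D$ be the diagonal matrix that lists the demand of each route's OD pair. The constant $\max_f\|\nabla c(f)D\|_2$ used by Li, Wang and Nie (2024a) is a valid choice of $L$, because $\nabla c\,D$ is similar to $D^{1/2}\nabla c\,D^{1/2}$.

Under Assumption 3.1 the Beckmann potential $B$ exists (Beckmann, McGuire and Winsten, 1956), and for all $f,f'\in\mathbb F$,
$$0\le B(f')-B(f)-\langle c(f),f'-f\rangle\le\tfrac L2\|f'-f\|^2,\tag{1}$$
$$\langle c(f')-c(f),f'-f\rangle\ge0,\quad\text{with equality only if }c(f')=c(f).\tag{2}$$
For (2), note that $c(f')-c(f)=J(f'-f)$, where $J$ is an average of Jacobians and so is symmetric and positive semidefinite. It follows from (2) that $c$ takes a single value $c^*$ on $\mathbb F^*$.

## 4 Cumulative Logit with Turnover

The population consists of countably many *cohorts*. Cohort $j$ belongs to OD pair $w_j$, enters on day $\tau_j\ge0$, and has mass $m_j^t$ on day $t$. This mass is zero before day $\tau_j$ and nonincreasing from then on. Departing travelers are replaced, so $\sum_{j:w_j=w}m_j^t=d_w$ on every day.

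Each cohort enters with a finite valuation vector and then follows CumLog:
$$s_j^{t+1}=s_j^t+\eta^{\,t-\tau_j}\,c_{w_j}(f^t),\qquad p_j^t=q_r(s_j^t),\qquad f_w^t=\sum_{j:w_j=w}m_j^t\,p_j^t.\tag{3}$$
Here $q_r(s)_k=e^{-rs_k}/\sum_le^{-rs_l}$ is the logit map with exploitation parameter $r>0$. The weight $\eta^a>0$ is the proactivity of a traveler of *age* $a=t-\tau_j$; its superscript is an index. The mass of newcomers on day $t$ is
$$\delta^t=\sum_{j:\tau_j=t}m_j^t.$$
With one permanent cohort per OD pair, (3) is the original model.

### 4.1 Behavioral interpretation

Travelers learn as in CumLog, but only from the days since their own arrival. We place no restriction on who leaves. For example, the departing travelers may always be those with the most useful valuations.

An important special case is *renewal turnover*. Each traveler stays for a random *tenure* $T\in\{1,2,\dots,\infty\}$, drawn independently from a common law, and is replaced by a newcomer with a fixed prior $s^0$. Travelers present on day 0 may have arbitrary finite valuations. In the continuum model, the fraction of each OD pair that has age $a$ on day $t$ is $\nu^{t-a}\Pr(T>a)$, where
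$$\nu^0=1,\qquad\nu^t=\sum_{\tau<t}\nu^\tau\Pr(T=t-\tau).$$
Thus $\delta^t=d\,\nu^t$. If $\mathbb ET<\infty$, the stationary age distribution is $\omega_a=\Pr(T>a)/\mathbb ET$.

### 4.2 Illustrative example

Take two routes whose costs are constantly 0 and 1, with $s^0=0$ and a constant proactivity $\eta$. WE leaves the second route empty. A traveler of age $a$ chooses it with probability $1/(1+e^{r\eta a})$, so its share of a stationary population is
$$\sum_a\frac{\omega_a}{1+e^{r\eta a}}\ \ge\ \frac1{2\,\mathbb ET}.$$
Hence infinite mean tenure is needed here. The difficult question is whether it suffices when newcomers also change the costs from which everyone else learns.

## 5 Global Stability

**Assumption 5.1.**

- (a) $\sum_a\eta^a=\infty$ and $\limsup_{a\to\infty}r\eta^aL<4$.
- (b) There is $\underline p>0$ such that every cohort entering after day 0 gives each of its routes probability at least $\underline p$ on its first day.

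Part (a) holds under either step-size condition of Li, Wang and Nie (2024a, Theorem 5.4): vanishing steps with divergent sum, or a constant step with $r\eta L<1/2$. Part (b) is automatic under renewal turnover.

**Theorem 5.2.** *Let Assumptions 3.1 and 5.1 hold.*

1. *For every $\alpha>0$ there is $\delta>0$, depending only on $\alpha$, the game, $r$, $(\eta^a)$ and $\underline p$, such that every trajectory of (3) with $\limsup_t\delta^t<\delta$ satisfies $\limsup_t\operatorname{gap}(f^t)\le\alpha$.*
2. *If $\delta^t\to0$, then $\operatorname{dist}(f^t,\mathbb F^*)\to0$ and $c(f^t)\to c^*$.*
3. *If every OD pair has a route that no WE uses, then $\operatorname{dist}(f^t,\mathbb F^*)\to0$ only if $\delta^t\to0$.*

**Theorem 5.3.** *Let Assumptions 3.1 and 5.1 hold, with renewal turnover. Suppose that the flow $f^\circ$ defined by $f^\circ_w=d_wq_r(s^0_w)$ is not a WE. Then, whatever the valuations on day 0,*
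$$\operatorname{dist}(f^t,\mathbb F^*)\to0\quad\Longleftrightarrow\quad\mathbb ET=\infty.$$

### 5.1 Interpretation of the convergence result

WE does not require any permanent traveler. If $\Pr(T>a)=1/(a+1)$, then everyone leaves and the population is replaced infinitely often, yet traffic converges to WE. If tenure is geometric, then traffic does not converge to WE, however large the mean, unless the prior is already an equilibrium.

Part 1 of Theorem 5.2 shows that WE remains a sound approximation in the second case. For a given game and learning rule, sufficiently slow turnover keeps the gap small on all late days.

The constant 4 cannot be increased. Take unit demand, two parallel links with $u_e=x_e$, and no turnover. Then $L=1$, and the log-odds follow $z\mapsto z-r\eta\tanh(z/2)$. This map has the familiar two-cycle when $r\eta>4$.

### 5.2 Sketch of the proof

By Assumption 5.1(a), we can fix $A_0$ and $\bar\gamma<4/L$ with $r\eta^a\le\bar\gamma$ for all $a\ge A_0$. Put $\kappa=1/\bar\gamma-L/4>0$.

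A *cut* is a nonempty proper subset $S$ of some $\mathbb K_w$. It is *$\zeta$-separated at $f$* if $c_k(f)\ge c_l(f)+\zeta$ for all $k\in S$ and $l\in\mathbb K_w\setminus S$. A *string* is a finite sequence in $\mathbb F$, and a *substring* consists of consecutive terms. The *increment* of a string is the value of $B$ at its last point minus the value at its first.

**Definition 5.4.** A string is *$\varepsilon$-improving* if it has the following two properties.

- **(I1)** Consecutive points $f,f'$ satisfy $B(f')\le B(f)-\kappa\|f'-f\|^2+\varepsilon$.
- **(I2)** If a cut $S$ is $\varepsilon$-separated at every point of a substring from $f$ to $f'$, then $f'(S)\le f(S)+\varepsilon$.

The error in (I1) is incurred daily. The error in (I2) is incurred once, however long the substring. Both properties pass to substrings and become weaker as $\varepsilon$ grows.

**Step 1.** Slow turnover produces improving strings. The reason for (I2) is that only recent arrivals add appreciably to the flow on a persistently expensive set of routes.

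**Lemma 5.5.** *For every $\varepsilon>0$ there is $\delta>0$ such that, if $\limsup_t\delta^t<\delta$, every string $(f^t,\dots,f^{t'})$ with $t$ sufficiently large is $\varepsilon$-improving.*

**Step 2.** Costs cannot drift while the potential stays level.

**Lemma 5.6.** *For every $\rho>0$ there is $\varepsilon>0$ such that, on any $\varepsilon$-improving string along which $B$ varies by at most $\varepsilon$, all cost vectors are within $\rho$ of each other.*

**Step 3.** The daily errors cannot accumulate. This is the central lemma, and its bound does not depend on the length of the string.

**Lemma 5.7.** *For every $\alpha>0$ there is $\varepsilon>0$ such that every $\varepsilon$-improving string has increment at most $\alpha$.*

It follows that the potential eventually stays near its lower limit, and so the costs are nearly constant. Travelers then abandon the expensive routes. Appendices A.1–A.5 give the details.

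## 6 Finite Mean Tenure

In this section, turnover is of renewal type, $\mathbb ET<\infty$, and $\eta^a\equiv\eta$. A *steady state* is a flow satisfying
$$f_w=d_w\sum_{a\ge0}\omega_a\,q_r\big(s_w^0+a\eta\,c_w(f)\big)\qquad\text{for all }w.\tag{4}$$
This is a mixed-logit equilibrium in which the random coefficient is age.

**Proposition 6.1.** *Under Assumption 3.1, equation (4) has exactly one solution. If tenure is geometric and $r\eta L<2$, this steady state is linearly stable, in the sense that the linearized dynamics admit no cost perturbation $z^tv$ with $v\ne0$ and $|z|\ge1$.*

The proof is in Appendix A.6.

### 6.1 Loss of global stability

The potential is convex, the steady state is unique, and the linear test is passed. One might expect small steps to give global stability, as they do in a closed population. They do not.

**Theorem 6.2.** *There is a constant $L_0$ with the following property. For every sufficiently large integer $N$, there are a prior $s^0$ and a routing game with separable, smooth, positive, nondecreasing link costs and $L\le L_0$, such that CumLog with*
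$$r=1,\qquad\eta=2\pi/N,\qquad\Pr(T>a)=e^{-\eta a}$$
*has a trajectory whose link flows are $N$-periodic and not constant.*

Thus no positive bound on $r\eta L$ guarantees global stability in all networks. The game depends on $N$ and has three available routes per OD pair. We do not claim that the cycle is attracting. There is no conflict with Theorem 5.2, since learning slows down here along with turnover.

In the construction, priors make each traveler try a certain route only around a certain age. If that age is slightly less than one period, then the cost fluctuations in the traveler's record nearly cancel. What remains is minus the fluctuation of the next few days. These travelers therefore favor the route just when it is expensive, which almost sustains the oscillation. A small second group, whose critical age is half a period, corrects the remaining imbalance. Appendix A.7 gives the proof.

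### 6.2 Selection of the route flow

Turnover also changes which WE is selected. The 3N4L network of Li, Wang and Nie (2024a) has demand 10 and two segments in series. Links 1 and 2 form the first segment, and links 3 and 4 form the second. The costs are
$$u_1=4+x_1^4,\quad u_2=20+5x_2^4,\quad u_3=1+30x_3^4,\quad u_4=30+x_4^4.$$
At WE, $x_1=6$ and $x_4=7$. From a zero prior, closed-population CumLog selects the maximum-entropy flow, which gives route $(1,4)$ the share $0.6\times0.7=0.42$.

Keep $s^0=0$, fix $r$ and $\eta$, and let $\Pr(T>a)=e^{-ha}$ with $h\to0$. Write $\sigma(z)=1/(1+e^{-z})$. In the steady state, a traveler of age $a$ chooses independently on the two segments, and takes link 1 with probability $\sigma(b_hha)$, where $b_h=r\eta(u_2-u_1)/h$.

If $b_h\le0$, then $x_1\le5$ and so $u_2>u_1$, a contradiction. Hence $b_h>0$ and $x_1<6$. The scaled age $ha$ converges in law to a unit exponential variable $A$, so $x_1<6$ forces $b_h$ to stay bounded. Therefore $u_2-u_1\to0$, and $b_h$ tends to the solution $b>0$ of $\mathbb E\sigma(bA)=0.6$. The same argument gives $b'>0$ with $\mathbb E\sigma(b'A)=0.7$ on the second segment.

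The steady states thus converge to a WE in which route $(1,4)$ has share
$$\mathbb E\big[\sigma(bA)\sigma(b'A)\big]>0.42.$$
The inequality holds because strictly increasing functions of $A$ are positively correlated. Senior travelers favor the popular link on both segments. The resulting departure from maximum entropy persists as turnover vanishes, and its limit does not depend on $r$ or $\eta$.

## 7 Conclusions

Under symmetric monotone costs and Assumption 5.1, CumLog reaches the WE set whenever the inflow of newcomers vanishes. For renewal turnover with a non-equilibrium prior, infinite mean tenure is necessary and sufficient. With finite mean tenure, global stability can fail even for very small steps, and the maximum-entropy selection can fail even for very slow turnover.

Several questions remain. Theorem 5.2 concerns the WE set and does not assert that route flows converge to a single point. Its proof uses compactness and gives no explicit dependence of $\delta$ on $\alpha$. It also uses the potential, so it does not cover the asymmetric costs allowed in the original model. Finally, we do not know whether turnover can create attracting cycles under small steps.

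## Appendix A Proofs of Main Results

A *ranking* $\Pi$ is an ordered partition of each $\mathbb K_w$ into blocks. Its cuts are obtained by taking, within one OD pair, the union of all blocks above a given non-top block. A vector $v\in\mathbb R^{\mathbb K}$ induces the ranking $\Pi(v)$ that groups equal entries and orders the groups increasingly. Summation by parts gives
$$\langle v,f'-f\rangle=\sum_{S\text{ a cut of }\Pi(v)}v[S]\,\big(f'(S)-f(S)\big),\qquad f,f'\in\mathbb F,\tag{5}$$
where $v[S]>0$ is the jump of $v$ across $S$.

### A.1 Proof of Lemma 5.5

Suppose that $\delta^t\le\delta$ for all $t\ge t_0\ge1$, and consider days $t\ge t_0+A_0$.

*Property (I1).* Let $\Delta$ be the sum of $m_j^t(p_j^{t+1}-p_j^t)$ over the cohorts of age at least $A_0$, each term placed in its own OD pair. Then $f^t+\Delta\in\mathbb F$. The younger cohorts have mass at most $A_0\delta$, and at most $\delta$ is replaced overnight. Hence $e=f^{t+1}-f^t-\Delta$ satisfies $\|e\|_1\le2(A_0+1)\delta$.

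Consider a cohort with step $\gamma=r\eta^a\le\bar\gamma$ that moves from $p$ to $p^+$. By the logit formula and Pinsker's inequality,
$$\gamma\langle c_w(f^t),p^+-p\rangle=-\langle\log p^+-\log p,\,p^+-p\rangle\le-\|p^+-p\|_1^2\le-2\|p^+-p\|_2^2.$$
The last step holds because the entries of $p^+-p$ sum to zero. Summing over cohorts and applying Cauchy–Schwarz within each OD pair gives $\langle c(f^t),\Delta\rangle\le-(2/\bar\gamma)\|\Delta\|^2$. By (1),
$$B(f^t+\Delta)\le B(f^t)-2\kappa\|\Delta\|^2.$$
Since $\|f^{t+1}-f^t\|^2\le2\|\Delta\|^2+2\|e\|^2$, we obtain
$$B(f^{t+1})\le B(f^t)-\kappa\|f^{t+1}-f^t\|^2+2\kappa\|e\|^2+G\|e\|_1.$$
This is (I1) when $\delta$ is small.

*Property (I2).* Let $S$ be $\zeta$-separated on days $t,\dots,t'$. On each of these days, the odds that a traveler of age $a$ chooses a route in $S$ are multiplied by at most $e^{-\zeta r\eta^a}$. In particular, the cohorts present on day $t$ contribute no more to $f^{t'}(S)$ than to $f^t(S)$.

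Put $\Gamma(a)=r\sum_{i<a}\eta^i$. A later entrant who has age $a$ on day $t'$ chooses $S$ with probability at most $e^{-\zeta\Gamma(a)}/\underline p$. Travelers younger than $A$ who entered after day $t$ have mass at most $A\delta$. So all later entrants together contribute at most
$$E(\zeta,\delta)=\inf_{A\in\mathbb N}\Big(A\delta+d\,e^{-\zeta\Gamma(A)}/\underline p\Big).\tag{6}$$
Since $\Gamma(A)\to\infty$, we have $E(\zeta,\delta)\to0$ as $\delta\to0$. Choose $\delta$ with $E(\varepsilon,\delta)\le\varepsilon$. ∎

### A.2 Proof of Lemma 5.6

Suppose the lemma fails. Then there are $\rho_0>0$, numbers $\varepsilon_n\to0$, and $\varepsilon_n$-improving strings on which $B$ varies by at most $\varepsilon_n$ while the costs have diameter greater than $\rho_0$. By (I1), the largest step in the $n$th string tends to zero.

Let $\Omega$ be the set of subsequential limits of $c(f_n)$, where $f_n$ is any point of the $n$th string. Choose $\bar c\in\Omega$ whose ranking $\Pi=\Pi(\bar c)$ has the largest number of blocks. Pass to a subsequence and choose $f_n$ with $c(f_n)\to\bar c$.

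Take $\rho\in(0,\rho_0/2)$ so small that every cut of $\Pi$ is separated, by a fixed positive margin, for all costs within $2\rho$ of $\bar c$. The ranking of any such cost refines $\Pi$. By maximality, every point of $\Omega$ within $2\rho$ of $\bar c$ has ranking exactly $\Pi$.

The $n$th string contains a point whose cost is farther than $\rho$ from $\bar c$. Walk from $f_n$ toward it, forward or backward, and stop at the first point whose cost is at distance at least $\rho$ from $\bar c$. For large $n$, the resulting substring has all its costs within $2\rho$ of $\bar c$. Along a further subsequence, its earlier and later endpoints converge to flows $f$ and $f'$. These satisfy
$$B(f')=B(f),\qquad\|c(f')-c(f)\|_\infty=\rho,\qquad\Pi(c(f))=\Pi(c(f'))=\Pi.$$
By (I2), $f'(S)\le f(S)$ for every cut $S$ of $\Pi$. By (1) and (5),
$$0=B(f')-B(f)\le\langle c(f'),f'-f\rangle=\sum_Sc(f')[S]\,\big(f'(S)-f(S)\big)\le0.$$
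Hence $f'(S)=f(S)$ for all these cuts. Applying (5) to both $c(f)$ and $c(f')$ gives $\langle c(f')-c(f),f'-f\rangle=0$. Then (2) gives $c(f')=c(f)$, a contradiction. ∎

### A.3 Proof of Lemma 5.7

Call a sequence of $\varepsilon_n$-improving strings, with $\varepsilon_n\to0$, a *rise* if their increments are bounded below by a positive constant. We must show that no rise exists.

Say that a ranking *separates* a rise if, for some $\zeta>0$, all its cuts are $\zeta$-separated at every point of every string. The ranking with one block per OD pair separates every rise. If rises exist, choose a rise and a separating ranking $\Pi$ with the largest possible number of blocks.

Let the increments be at least $2\alpha>0$, and let $f_n$ be the first point of the $n$th string. Define its *tail* to be the part after the last point at which $B\le B(f_n)+\alpha$. By (I1), the tail has increment at least $\alpha-\varepsilon_n$. Let $\Omega$ be the compact set of subsequential limits of costs on the tails.

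*Every $\bar c\in\Omega$ has a ranking with more blocks than $\Pi$.* The cuts of $\Pi$ are separated in the limit, so $\Pi(\bar c)$ refines $\Pi$. Suppose that the two are equal. Along a subsequence, take tail points $f_n'$ with $c(f_n')\to\bar c$. Then (1), (5) and (I2) give
$$\alpha\le B(f_n')-B(f_n)\le\langle c(f_n'),f_n'-f_n\rangle=\langle\bar c,f_n'-f_n\rangle+o(1)\le o(1),$$
which is impossible.

*Substrings with little cost movement have small increments.* Around each $\bar c\in\Omega$, choose an open ball on which the cuts of $\Pi(\bar c)$ are separated by a fixed positive margin. Cover $\Omega$ by finitely many of these balls. Let $\beta_n\ge0$ be the largest increment of a substring of the $n$th tail whose costs lie in a single one of the balls. Then $\beta_n\to0$. Otherwise a subsequence would form a rise in one ball, separated by a ranking with more blocks than $\Pi$.

By compactness, there is also $\rho>0$ such that, for large $n$, the closed $\rho$-ball around any cost on the $n$th tail lies in one of the covering balls.

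*Substrings with appreciable cost movement descend.* Divide the tail into successive pieces with shared endpoints. Each piece ends at the first point whose cost is farther than $\rho$ from the cost at its start. Call such a piece *complete*. At most one incomplete piece remains at the end.

Within a piece, all costs except possibly the last lie in one covering ball. So every substring of a piece has increment at most $\beta_n+\varepsilon_n$. If a complete piece has nonnegative increment, then $B$ stays within $\beta_n+\varepsilon_n$ of its starting value throughout that piece. For large $n$ this contradicts Lemma 5.6, because the cost moves by more than $\rho$.

Thus, for large $n$, every complete piece has negative increment. The whole tail then has increment at most $\beta_n+\varepsilon_n\to0$, contradicting the lower bound $\alpha-\varepsilon_n$. ∎

### A.4 Proof of Theorem 5.2

Fix $\rho>0$, and let $\varepsilon_1$ be given by Lemma 5.6. Apply Lemma 5.7 with tolerance $\varepsilon_1/3$ to obtain $\varepsilon_2\le\varepsilon_1$. Choose $\delta$ as in Lemma 5.5 for $\varepsilon_2$, and small enough that $E(\rho,\delta)\le\rho$ in (6). Suppose that $\limsup_t\delta^t<\delta$.

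Put $b=\liminf_tB(f^t)$. Choose a late day $t_1$ with $B(f^{t_1})\le b+\varepsilon_1/3$ and $B(f^t)\ge b-\varepsilon_1/3$ for all $t\ge t_1$. Lemma 5.7 gives $B(f^t)\le b+2\varepsilon_1/3$ for all $t\ge t_1$. By Lemma 5.6, all costs from day $t_1$ on are within $\rho$ of each other.

Sort the routes of OD pair $w$ by their costs on day $t_1$. Let $S_w$ consist of the routes above the first jump of size at least $3\rho$, and let it be empty if there is no such jump. On all later days, the routes outside $S_w$ cost at most $3\rho|\mathbb K|$ more than the cheapest route. Moreover $S_w$, if nonempty, remains $\rho$-separated.

By the odds estimate in Appendix A.1 and $\sum_a\eta^a=\infty$, each cohort present on day $t_1$ chooses $S_w$ with probability tending to zero. Their total contribution to $f^t(S_w)$ tends to zero by dominated convergence. Later entrants contribute at most $E(\rho,\delta)\le\rho$. Therefore
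$$\limsup_t\operatorname{gap}(f^t)\le\big(3|\mathbb K|d+2G|\mathbb W|\big)\rho.$$
This proves part 1. Part 2 follows because the gap and the costs are continuous on the compact set $\mathbb F$.

For part 3, choose in each OD pair a route that no WE uses. For $t\ge1$, these routes carry a total flow of at least $\underline p\,\delta^t$. This flow tends to zero if $f^t$ approaches $\mathbb F^*$. ∎

### A.5 Proof of Theorem 5.3

The renewal theorem gives $\nu^t\to0$ whenever $\mathbb ET=\infty$, including the case $\Pr(T=\infty)>0$ (Feller, 1968, Chapter XIII). Theorem 5.2 then gives convergence.

Conversely, suppose that $\mathbb ET<\infty$ and $\operatorname{dist}(f^t,\mathbb F^*)\to0$. Then $c(f^t)\to c^*$. For each fixed $a$, the strategy of travelers of age $a$ in OD pair $w$ converges to
$$p_w^{(a)}=q_r\Big(s_w^0+\sum_{i<a}\eta^i\,c_w^*\Big),$$
which has positive entries. Since $\nu^t\le1$, the fraction of travelers of age at least $A$ is at most $\sum_{a\ge A}\Pr(T>a)$. This bound tends to zero as $A\to\infty$, uniformly in $t$.

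It follows that $\liminf_tf^t_k>0$ for every route $k$. Some WE therefore uses every route, so $c^*$ is constant on each $\mathbb K_w$. Then $p_w^{(a)}=q_r(s_w^0)$ for every $a$, and the same bound on ages gives $f^t\to f^\circ$. Hence $f^\circ$ is a WE, contrary to hypothesis. ∎

### A.6 Proof of Proposition 6.1

Brouwer's theorem gives a solution of (4). The logit map satisfies $\langle s-s',q_r(s)-q_r(s')\rangle\le0$, so any two solutions satisfy $\langle c(f)-c(f'),f-f'\rangle\le0$. By (2), their costs agree. By (4), $f=f'$.

Let $J=\nabla c$ at the steady state. Let $V_a$ be block diagonal, with blocks $d_w(\operatorname{diag}p-pp^{\mathsf T})$, where $p$ is the steady-state strategy at age $a$ in OD pair $w$. Then $0\preceq V_a\preceq D/2$. A cost perturbation $z^tv$ solves the linearized dynamics when
$$v=Jy,\qquad y=-r\eta\sum_a\omega_aV_av\sum_{i=1}^az^{-i}.$$
Suppose that $v\ne0$ and $|z|\ge1$, and let $\dagger$ denote the conjugate transpose. Then $v^\dagger y=y^\dagger Jy>0$ and $v^\dagger Dv\le L\,y^\dagger Jy$. Multiplying the equation for $y$ by $v^\dagger$ and normalizing gives
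$$1=-\sum_ak_a\sum_{i=1}^az^{-i},\qquad k_a\ge0,\qquad\sum_ak_a\le r\eta L/2<1.$$
The signs exclude $z=1$. Multiplying by $z-1$ gives
$$z=\Big(1-\sum_ak_a\Big)+\sum_ak_az^{-a}.$$
The right side is a convex combination of points of the closed unit disk, with positive weight on 1. So $|z|\ge1$ forces $z=1$, a contradiction. ∎

### A.7 Proof of Theorem 6.2

Put $h=\eta=2\pi/N$, so that $\omega_a=(1-e^{-h})e^{-ha}$. For a real parameter $\beta$, define
$$Z(\theta)=\big(\cos\theta,\ \sin\theta,\ \tfrac14\sin\theta+\beta\cos2\theta\big),\qquad U(\theta)=\frac{Z(\theta+h)-Z(\theta)}h.$$
We compute the flows produced by the periodic cost signal $U(ht)$, and then build link costs that reproduce this signal from those flows.

**Step 1: the response to the signal.** There are four types of travelers, $j=1,\dots,4$. Each type has a middle route and two outer routes. Assign to the types the coordinates $e(1)=1$, $e(2)=2$ and $e(3)=e(4)=3$.

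Given parameters $R\ge2$ and $\alpha_j,\mu_j>0$, give type $j$ the demand $\mu_jRe^{\alpha_j}$ and the prior $(0,R\alpha_j,2R\alpha_j)$. Suppose that its route costs on every day $t\in\mathbb Z$ are
$$\big(2R,\ R+U_{e(j)}(ht),\ 0\big),\tag{7}$$
up to a term common to the three routes.

At $\theta=ht$, a traveler of age $a$ then has valuation $(\zeta,y,-\zeta)$, up to a common term, where
$$\zeta=R(ha-\alpha_j),\qquad y=Z_{e(j)}(\theta)-Z_{e(j)}(\theta-ha).$$
The middle route is chosen with probability $\Psi(\zeta,y)=1/(1+2e^y\cosh\zeta)$. Its flow is therefore
$$Y_j(\theta)=\mu_jRe^{\alpha_j}\sum_{a\ge0}\omega_a\,\Psi\big(R(ha-\alpha_j),\ Z_{e(j)}(\theta)-Z_{e(j)}(\theta-ha)\big).$$
This formula defines a smooth periodic function of all real $\theta$. As $h\to0$, the Riemann sum converges to
$$\mu_j\int_{-R\alpha_j}^\infty e^{-\zeta/R}\,\Psi\big(\zeta,\ Z_{e(j)}(\theta)-Z_{e(j)}(\theta-\alpha_j-\zeta/R)\big)\,d\zeta.$$
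As $R\to\infty$, this converges in turn to
$$\mu_jH\big(Z_{e(j)}(\theta)-Z_{e(j)}(\theta-\alpha_j)\big),\qquad H(y)=\int_{-\infty}^{\infty}\Psi(\zeta,y)\,d\zeta.$$
Both limits hold in $C^4$, uniformly for bounded $\beta$, because $\Psi$ and its $y$-derivatives are $O(e^{-|\zeta|})$ for bounded $y$.

We have $\partial_y\Psi=-\Psi(1-\Psi)$ and $\partial_y^2\Psi=\Psi(1-\Psi)(1-2\Psi)$. Also $\Psi<1/2$ when $|y|\le1/2$. Hence $H'<0$ and $H''>0$ on $[-1/2,1/2]$.

For $j\le3$, take $\alpha_j=2\pi-\varepsilon$ and $\mu_j=1/(\varepsilon|H'(0)|)$. The argument of $H$ is then $-\varepsilon Z_j'+O(\varepsilon^2)$ in $C^4$. For $j=4$, take $\alpha_4=\pi$ and $\mu_4=\mu$, so that the argument is $\frac12\sin\theta$. Define
$$X=(Y_1,\ Y_2,\ Y_3+Y_4)-\mu_1H(0)\,(1,1,1).$$
Letting $h\to0$, then $R\to\infty$, and then $\varepsilon\to0$ gives
$$U\to Z',\qquad X\to Z'+\big(0,0,\mu H(\tfrac12\sin\theta)\big)\tag{8}$$
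in $C^4$, uniformly for bounded $\beta$.

**Step 2: balancing the cycle.** Put $I(\beta)=\int_0^{2\pi}\langle U,X'\rangle\,d\theta$. By (8) and integration by parts, $I(\beta)$ tends to
$$\mu\int_0^{2\pi}\big(\tfrac14\sin\theta+4\beta\cos2\theta\big)H(\tfrac12\sin\theta)\,d\theta.$$
This is affine in $\beta$. Its slope is nonzero, since two integrations by parts give
$$\int_0^{2\pi}\cos2\theta\,H(\tfrac12\sin\theta)\,d\theta=-\frac1{12}\int_0^{2\pi}\cos^4\theta\,H''(\tfrac12\sin\theta)\,d\theta<0.$$
Fix $\beta_0$, independent of $\mu$, such that the limit has opposite signs at $\pm\beta_0$.

Let $\rho>0$ be a small constant depending only on $\beta_0$, to be specified in Steps 3 and 4. Fix $\mu$ small, then $\varepsilon$ small, and then $R$ large. By (8) and the intermediate value theorem, for every sufficiently large $N$ there is $\beta\in[-\beta_0,\beta_0]$ with
$$\|X-Z'\|_{C^4}\le\rho,\qquad\|U-Z'\|_{C^4}\le\rho,\qquad I(\beta)=0.\tag{9}$$
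The demands and priors are now fixed and do not depend on $N$.

**Step 3: fitting a potential.** Put $Q=U-X$. Since $I(\beta)=0$, the function $\varphi(\theta)=\int_0^\theta\langle Q,X'\rangle$ is periodic.

The first two coordinates of $Z'$ traverse the unit circle at unit speed. For small $\rho$, the polar angle of $(X_1,X_2)$ is therefore a diffeomorphism of the circle with derivative at least $1/2$. For $x\in\mathbb R^3$ off the third axis, let $\vartheta(x)$ be the phase at which $(X_1,X_2)$ has the same polar angle as $(x_1,x_2)$. Then $\vartheta$ is smooth and $\vartheta(X(\theta))=\theta$.

Fix a smooth cutoff $\chi$ that has compact support away from the third axis and equals 1 near all the curves $Z'$ with $|\beta|\le\beta_0$. Define
$$\phi(x)=\chi(x)\Big[\varphi(\vartheta(x))+\big\langle Q(\vartheta(x)),\,x-X(\vartheta(x))\big\rangle\Big].$$
By (9), $\|\phi\|_{C^4}\le C\rho$, where $C$ depends only on $\beta_0$. On the curve $X$,
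$$\nabla\phi=Q+\big(\varphi'-\langle Q,X'\rangle\big)\nabla\vartheta=Q.$$
Consequently,
$$U(\theta)=X(\theta)+\nabla\phi(X(\theta))\qquad\text{for all }\theta.\tag{10}$$

**Step 4: decomposition into ridge functions.** Expand $\phi$ in a real Fourier series on a fixed cube containing its support in the interior. By Parseval's identity and Cauchy–Schwarz, the amplitudes $a_n$ satisfy $\sum_{n\in\mathbb Z^3}|a_n|\,\|n\|_2^2\le C'\|\phi\|_{C^4}$. Hence, on this cube,
$$\phi(x)=\text{const}+\sum_{n\ne0}\lambda_n\psi_n(\langle b_n,x\rangle),$$
where $b_n=n/\|n\|_\infty$, each $\psi_n$ is a sinusoid with $|\psi_n''|\le1$, and $\lambda_n\ge0$. For $\rho$ small enough, $\sum_n\lambda_n\le1/3$.

We need $\nabla\phi$ only at the $N$ points $X(ht)$. These values form a vector in $\mathbb R^{3N}$. In finite dimensions, a convergent countable convex combination of points lies in their convex hull. We can therefore replace the series by finitely many of its terms, with new nonnegative weights of the same total, without changing the $N$ gradients. At these points, (10) becomes
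$$U=\sum_n\lambda_nb_n\big[\psi_n'(\langle b_n,X\rangle)+\langle b_n,X\rangle\big]+\Big(\mathrm{Id}-\sum_n\lambda_nb_nb_n^{\mathsf T}\Big)X.$$
Each function $z\mapsto\psi_n'(z)+z$ has derivative in $[0,2]$. The last matrix is symmetric and diagonally dominant with positive diagonal. It is thus a combination of six matrices $bb^{\mathsf T}$ with weights in $[0,1]$, where each $b$ is a unit coordinate vector, or a sum or difference of two such vectors.

We have obtained finitely many rational vectors $b_i\in[-1,1]^3$ and smooth nondecreasing functions $g_i$ such that
$$U(ht)=\sum_ib_i\,g_i\big(\langle b_i,X(ht)\rangle\big)\quad(t\in\mathbb Z),\qquad\sum_i\sup g_i'\le7.\tag{11}$$

**Step 5: the network.** Let $M$ be a common denominator of the entries of the $b_i$. Split each type $j$ into $M$ OD pairs $(j,l)$ of equal demand, with $l\in\mathbb Z/M\mathbb Z$. For each $i$, create $M$ links $(i,l)$.

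For the OD pair $(j,l)$, consider the $M|b_{i,e(j)}|$ consecutive links $(i,l+1),(i,l+2),\dots$. Put them on its middle route if $b_{i,e(j)}>0$, and on both of its outer routes if $b_{i,e(j)}<0$. When the copies of each type carry equal flows, every link $(i,l)$ carries the flow $\langle b_i,X\rangle+z_i$, for a constant $z_i$.

Give link $(i,l)$ the cost function $z\mapsto g_i(z-z_i)/M+C_i$, with $C_i$ large enough to make it positive on all feasible flows. By (11), along the cycle these links make the middle route of type $j$ cost $U_{e(j)}(ht)$ more than either outer route, up to an additive constant.

Join the links of each route into a path by private connectors with positive constant costs. Choose those constants so that the route costs are (7), up to a common term. These three paths are the available routes of the OD pair.

On day 0, divide each OD pair into groups of relative sizes $\omega_a$, and give group $a$ the valuation that age $a$ has in Step 1. Geometric turnover preserves these proportions. By induction on $t$, the flows are those of Step 1 and the costs are (7). The trajectory is therefore $N$-periodic. Its link flows are not constant, because $U(ht)$ is not constant.

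It remains to bound $L$. Each OD pair has three routes, so Cauchy–Schwarz gives $(\sum_{k\in S}v_k)^2\le3d\|v\|^2$ for any set $S$ of routes. Summing over links and using (11) yields
$$\langle v,\nabla c(f)v\rangle\le\sum_iM\cdot\frac{\sup g_i'}M\cdot3d\|v\|^2\le21d\,\|v\|^2.$$
The total demand $d$ does not depend on $N$, so $L_0=21d$ works. The ratios between OD demands do not depend on $N$ either, so $\max_f\|\nabla c(f)D\|_2$ is also bounded uniformly in $N$. ∎
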